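\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pst}[1]{\overleftarrow{#1}}
\newcommand{\fut}[1]{\overrightarrow{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Noise, Resolution, and Convergence of Predictive States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The predictive state of a real-valued process is naturally approximated by
conditioning on a window: the event that the last $n$ observations lie within
$\delta_n$ of a given past. We determine how fast $\delta_n$ must shrink when
the process is an arbitrary signal plus independent, identically distributed
noise. For any $C^2$ noise density with finite second-order Fisher information,
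the approximations converge in probability for every signal if and only if
$n\delta_n^4$ is bounded. Otherwise they fail for a bounded, stationary, ergodic
signal. For Gaussian noise, they converge almost surely for every signal if
$n\delta_n^4\log\log n\to0$, and almost-sure convergence fails for some,
possibly nonstationary, signal if this quantity tends to infinity. For Gaussian
noise and widths with $\delta_{n+1}/\delta_n\to1$, the windows differentiate
every bounded function of the past almost everywhere, for every signal, if and
only if $n\delta_n^2$ is bounded. For noisy processes, these thresholds replace
a proposed generalization of Enomoto's theorem that puts no restriction on the
widths and is false as stated. Finally, for stationary signals and the same
smooth noises, averaging over the window length restores convergence in
probability with no relation between length and width.
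\end{abstract}

\maketitle

\section{Introduction}

A forecaster with no equations for a system can still search its record for
episodes that resemble the present and see what followed them. This is Lorenz's
method of analogues \cite{Lorenz}. Computational mechanics supplies the
method's ideal target: the \emph{predictive state}, which is the distribution
of the future given the entire past \cite{Crutchfield}. For discrete
observations, resemblance means agreement over the last $n$ steps, and the
forecasts converge to the predictive state as $n$ grows.

For real-valued observations, resemblance needs a tolerance $\delta$ as well as
a length $n$. Building on Jessen \cite{Jessen} and Enomoto \cite{Enomoto},
Loomis and Crutchfield proposed that, for every process, the limits
$n\to\infty$ and $\delta\to0$ may be taken together in any manner
\cite[Thm.~2 and Cor.~1]{LC}. Their argument supports the iterated limit in
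which $\delta\to0$ first. However, the tolerance it produces depends on $n$,
while its last step uses one tolerance for all large $n$. As we will see, the
unrestricted statement is false. The question behind it remains: how closely
must an analogue of length $n$ match?

Several literatures come near this question. Nested quantizers avoid it, since
they produce martingales \cite{MYA}, but their cells are not centered on the
observed past. For centered balls in infinite dimensions, differentiation of
integrals can either fail or hold for a Gaussian measure \cite{Preiss,Tiser},
and recent work examines its dependence on the covariance and on the norm
\cite{Infinite,Renorming}. Those results concern balls of a fixed norm, which
have a single scale parameter. Closest in spirit is approximate Bayesian
computation, where conditioning on a window is understood as exact inference in
a noisier model \cite{Wilkinson,DSJP}. For regular parametric hidden Markov
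models the resulting bias is of order $\delta^2$ \cite{DeanSingh}, which
suggests the scale $\delta\sim n^{-1/4}$. Predictive states, though, need not
have a parametric form, or even depend continuously on the past.

The following answers the question for the usual model of a measured time
series, a signal plus independent noise, with no assumption on the signal.
There are three thresholds. For smooth noise, convergence of predictive states
in probability is governed by $n\delta^4$ (Theorem~\ref{thm:prob}). For Gaussian
noise, their almost-sure convergence is governed by $n\delta^4\log\log n$
(Theorem~\ref{thm:as}), and Enomoto's theorem for arbitrary bounded functions
by $n\delta^2$ (Theorem~\ref{thm:enomoto}). The last rests on a maximal
inequality for cubes whose dimension grows as their width shrinks. We also show
that stationarity confines the failures to exceptional window lengths, so that
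averaging over lengths removes them in probability (Theorem~\ref{thm:average}).

\section{Assumptions and preliminaries}

\subsection{Signals and noise}

A \emph{signal} is any real-valued process $S=(S_t)_{t\in\mathbb{Z}}$. Unless
stated, it need not be stationary or bounded. The \emph{noise} $Z=(Z_t)$ is
independent and identically distributed (IID), is independent of $S$, and has
density $\phi$. We observe $X_t=S_t+Z_t$. The noise is \emph{smooth} if
$\phi\in C^2(\R)$ and its second-order Fisher information is finite:
\begin{align*}
 J:=\int_{\{\phi>0\}}\frac{\phi''(z)^2}{\phi(z)}\,dz<\infty~.
\end{align*}
By rescaling, we take \emph{Gaussian} noise to be standard normal. For
$z\in\R^n$ we write $\phi(z)=\prod_j\phi(z_j)$.

The past $\pst X=(X_0,X_{-1},\dots)$ has law $\mu$, and the future is
$\fut X=(X_1,X_2,\dots)$. The last $n$ observations
$X^{(n)}=(X_0,\dots,X_{1-n})$ generate the $\sigma$-algebra $\F_n$ and have
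density $p_n(x)=\E\,\phi(x-S^{(n)})$. The predictive state $\epsilon[x]$ is the
regular conditional law of $\fut X$ given $\pst X=x$.

\subsection{Windows}

The \emph{window} of length $n$ and half-width $\delta$ around a past $x$ is:
\begin{align*}
 V_{n,\delta}(x):=\{y:|y_t-x_t|<\delta\text{ for }1-n\le t\le0\}~.
\end{align*}
It has positive measure for $\mu$-almost every $x$. For $f\in L^1(\mu)$ define:
\begin{align*}
 A_{n,\delta}f(x):=\frac1{\mu(V_{n,\delta}(x))}\int_{V_{n,\delta}(x)}f\,d\mu~.
\end{align*}
The \emph{window forecast} $\eta_{n,\delta}[x]$ is the law of $\fut X$ given
$\pst X\in V_{n,\delta}(x)$. A \emph{schedule} is a sequence $\delta_n\in(0,1]$
tending to zero.

As in Ref.~\cite{LC}, forecasts are compared by convergence in distribution. A
\emph{test function} is a bounded Lipschitz function of finitely many
coordinates. We say that \emph{the forecasts converge}, in probability or almost
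surely, if $\eta_{n,\delta_n}[\pst X](F)\to\epsilon[\pst X](F)$ in that sense
for every test function $F$ of the future. Countably many $F$ determine
convergence in distribution. Note that:
\begin{align}
\label{eq:forecast}
 \eta_{n,\delta}[x](F)=A_{n,\delta}f(x)\quad\text{for }f(x)=\epsilon[x](F)~.
\end{align}

Angle brackets denote the average over $u\in[-\delta,\delta]^n$, and
$q^\delta(x):=\avg{q(x+u)}$ is the \emph{blur} of a density $q$. Thus
$\mu(V_{n,\delta}(x))=(2\delta)^np_n^\delta(x)$. A window forecast is therefore
the exact forecast of a model with extra uniform noise, applied to data that
lack this noise \cite{Wilkinson,DSJP}. Our first lemma bounds the cost of the
mismatch. It is a quantitative form of contiguity.

\begin{lemma}
\label{lem:chi}
For smooth noise, every signal, and every $f\in L^1(\mu)$:
\begin{align}
\label{eq:chi}
 \int\frac{p_n^2}{p_n^\delta}\,dx\le e^{Jn\delta^4/4}
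 \qquad\text{and}\qquad
 \Big(\E\sqrt{A_{n,\delta}|f|}\Big)^2\le e^{Jn\delta^4/4}\,\E|f|~.
\end{align}
\end{lemma}

\begin{proof}
In one dimension, Taylor's formula gives:
\begin{align*}
 \phi^\delta(z)-\phi(z)
 =\int_{-\delta}^{\delta}\frac{(\delta-|u|)^2}{4\delta}\,\phi''(z+u)\,du~.
\end{align*}
So $|\phi^\delta-\phi|\le\frac{\delta^2}2\avg{|\phi''(z+u)|}$. Since $\phi''=0$
almost everywhere on $\{\phi=0\}$, the Cauchy--Schwarz inequality yields
$(\phi^\delta-\phi)^2\le\frac{\delta^4}4\phi^\delta\,(\phi''^2/\phi)^\delta$.
Hence $\int\phi^2/\phi^\delta\le1+J\delta^4/4$. Cauchy--Schwarz in $S$ gives:
\begin{align*}
 \frac{p_n(x)^2}{p_n^\delta(x)}
 \le\E\,\frac{\phi(x-S^{(n)})^2}{\phi^\delta(x-S^{(n)})}~,
\end{align*}
and integrating over $x$ proves the first bound.

For the second, put $q(x)=(2\delta)^{-n}\int_{V_{n,\delta}(x)}|f|\,d\mu$. Then
$\int q\,dx=\E|f|$ and
$\E\sqrt{A_{n,\delta}|f|}=\int p_n\sqrt{q/p_n^\delta}\,dx$. Apply
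Cauchy--Schwarz once more.
\end{proof}

For Gaussian noise we need two explicit estimates, valid for $z\in\R$ and
$\delta\le1$:
\begin{align}
\label{eq:expand}
 \log\frac{\phi^\delta(z)}{\phi(z)}
 &=\frac{\delta^2}6(z^2-1)+O\big(\delta^4(1+z^4)\big)~,\\
\label{eq:upper}
 \log\frac{\phi^\delta(z)}{\phi(z)}
 &\le\frac{\delta^2}6(z^2-1)+\delta^4~.
\end{align}
Indeed, $\phi^\delta/\phi=\langle\cosh(uz)e^{-u^2/2}\rangle$. For
$|\delta z|\le1$, Eq.~\eqref{eq:expand} is a Taylor expansion. For
$|\delta z|>1$, every term in it is $O(\delta^4z^4)$. For Eq.~\eqref{eq:upper},
the two factors are monotone in $|u|$ in opposite directions, so the average of
their product is at most the product of their averages. These averages are at
most $e^{\delta^2z^2/6}$ and $e^{-\delta^2/6+\delta^4}$.

\section{Predictive states from windows}

\subsection{Convergence in probability}

We begin with a criterion that is exact for every schedule and is the same for
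all smooth noises.

\begin{theorem}
\label{thm:prob}
Fix a smooth noise and a schedule. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_nn\delta_n^4<\infty$.
\item[(b)] For every signal and every $f\in L^1(\mu)$,
 $A_{n,\delta_n}f\to f$ in probability.
\item[(c)] For every stationary ergodic signal with $|S_t|\le2$, the forecasts
 converge in probability.
\end{enumerate}
\end{theorem}

Blurring changes the law of each observation by a term of order $\delta^2$, and
$n$ observations detect this when $\sqrt n\,\delta^2$ is large. In that case a
rare signal, slightly quieter than the typical one, may fit the data better
after blurring and so take over the forecast. To do harm, this rare signal must
look ordinary for $n$ steps and then behave differently, and it must do so at a
positive fraction of times. A signal of period $n$ has just this property.
Baire's theorem will turn the resulting mixtures into one ergodic example.

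\begin{proof}[Proof (Sufficiency)]
Assume (a). If $g$ is a test function of the past, then
$A_{n,\delta_n}g\to g$ uniformly. Lemma~\ref{lem:chi} therefore gives:
\begin{align*}
 \limsup_n\E\sqrt{|A_{n,\delta_n}f-f|}\le C\sqrt{\E|f-g|}~,
\end{align*}
with $C$ independent of $g$. Test functions are dense in $L^1(\mu)$, so (b)
follows. Equation~\eqref{eq:forecast} shows that (b) implies (c).
\end{proof}

\begin{proof}[Proof (Necessity)]
Assume that (a) fails. This part uses only that the noise has a density.

\emph{A space of signals.} Let $\mathcal{R}$ be the set of stationary laws
$\rho$ of processes $(I_t,Y_t)$ with $I_t\in\{0,1\}$, $I_t+|Y_t|\le2$, and
$\rho(I_0=1)\ge3/4$. It is compact and metrizable in the weak topology. To each
$\rho$ attach the signal:
\begin{align*}
 S_t=I_t\sigma_t+Y_t~,
\end{align*}
where the $\sigma_t$ are IID fair signs independent of $(I,Y)$. Then
$|S_t|\le2$, and $S$ is ergodic whenever $\rho$ is.

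Call $\rho$ a \emph{block law} if it concatenates IID blocks of a fixed length
with a uniformly random phase, $\rho(I_0=1)>3/4$, and $I_t+|Y_t|\le2-\kappa$ for
some $\kappa>0$. Block laws are dense in $\mathcal{R}$. To see this, mix a given
law with a small mass on the constant sequence $(1,0)$, multiply $Y$ by
$1-\kappa$, and concatenate independent long blocks of the result. Block laws
are ergodic, and ergodic laws form a $G_\delta$ set \cite{Partha}. So the
ergodic laws are a dense $G_\delta$ in $\mathcal{R}$.

\emph{An open condition.} Let $F=\tanh$ and define:
\begin{align*}
 a:=\min_{|y|\le2}\tfrac12\E\big[F(y+1+Z_0)-F(y-1+Z_0)\big]>0~.
\end{align*}
Write $\hat f(x)$ for the mean of $F(X_1)$ under $\eta_{n,\delta_n}[x]$, and put:
\begin{align*}
 \Gamma_n(\rho):=\E\big[\hat f(\pst X)F(X_{1-n})\big]
 -\E\big[F(X_1)F(X_{1-n})\big]~.
\end{align*}
Since $X_{1-n}$ belongs to the past, convergence of the forecasts in probability
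forces $\Gamma_n(\rho)\to0$.

Each $\Gamma_n$ is continuous on $\mathcal{R}$. Indeed, the noise has a density,
so the law of $(X^{(n)},X_1)$ is continuous in $\rho$ in total variation. Also,
$\hat f(x)$ is bounded, and is continuous in $\rho$ wherever the window around
$x$ has positive probability. Thus the sets:
\begin{align*}
 \mathcal{O}_m:=\{\rho:\Gamma_n(\rho)>a^2/4\text{ for some }n\ge m\}
\end{align*}
are open. If they are dense, Baire's theorem gives an ergodic $\rho$ lying in
all of them, and (c) fails.

\emph{Density.} Fix a block law $\rho$ and a small $\alpha>0$. Let $n\to\infty$
along a subsequence with $n\delta_n^4\to\infty$, and write $\delta=\delta_n$.
Starting from $(I,Y)\sim\rho$, define:
\begin{align*}
 \rho^0:=\text{law of }(I_t,\;Y_t+\delta U_t)~,\qquad
 \rho^1:=\text{law of }(0,\;Y_t+I_t\tilde\sigma_t)~.
\end{align*}
Here the $U_t$ are IID uniform on $[-1,1]$, and $\tilde\sigma$ has period $n$
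with IID fair signs over one period. Both are independent of $(I,Y)$. For small
$\alpha$ and large $n$, the law $\rho'=(1-\alpha)\rho^0+\alpha\rho^1$ belongs to
$\mathcal{R}$ and is as close to $\rho$ as we like.

Let $r_0$ be the density of $X^{(n)}$ under $\rho$, and let $r_1=r_0^\delta$ and
$r_2=r_1^\delta$. Under $\rho^0$ the density of $X^{(n)}$ is $r_1$. Under
$\rho^1$ it is exactly $r_0$, because any $n$ consecutive $\tilde\sigma_t$ are
IID. We claim that:
\begin{align}
\label{eq:singular}
 \int\min(r_1,r_2)\,dx\to0~.
\end{align}
Choose $\omega>0$ with $c:=\E_\rho\cos(\omega X_0)>0$. Under $r_i$ the statistic
$\sum_t\cos(\omega x_t)$ has mean $nc\,(\sin(\omega\delta)/\omega\delta)^i$, so
its two means differ by an amount of order $n\delta^2$. Its variance is $O(n)$:
given the phase it is a sum of independent bounded block contributions, and its
conditional mean varies with the phase by $O(1)$. As $n\delta^2\gg\sqrt n$,
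Chebyshev's inequality proves Eq.~\eqref{eq:singular}.

Let $\hat f$, $\hat f^0$, and $\hat f^1$ be the forecast means under $\rho'$,
$\rho^0$, and $\rho^1$. Then:
\begin{align*}
 \hat f=\frac{(1-\alpha)r_2\hat f^0+\alpha r_1\hat f^1}
 {(1-\alpha)r_2+\alpha r_1}~,
 \qquad\text{so}\qquad
 r_1|\hat f-\hat f^1|\le\frac2\alpha\min(r_1,r_2)~.
\end{align*}
Under $\rho'$ the density of $X^{(n)}$ is $(1-\alpha)r_1+\alpha r_0$. Hence the
first term of $\Gamma_n(\rho')$ is within $2\alpha+o(1)$ of:
\begin{align*}
 \int r_1(x)\hat f^1(x)F(x_{1-n})\,dx
 =\E_{\rho^1}\big[F(X_1)F(X_{1-n}+\delta U_0)\big]~,
\end{align*}
where the equality is Fubini's theorem. The second term is within
$2\alpha+o(1)$ of $\E_\rho[F(X_1)F(X_{1-n})]$. Therefore:
\begin{align*}
 \Gamma_n(\rho')\ge\E_{\rho^1}[F(X_1)F(X_{1-n})]
 -\E_\rho[F(X_1)F(X_{1-n})]-4\alpha-o(1)~.
\end{align*}
Condition on the original $(I,Y)$ and integrate out the noise. Then $F(X_t)$
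becomes $m_t+a_t\sigma_t$ under $\rho$ and $m_t+a_t\tilde\sigma_t$ under
$\rho^1$, where $a_t\ge aI_t$. The signs $\sigma_1$ and $\sigma_{1-n}$ are
independent, whereas $\tilde\sigma_1=\tilde\sigma_{1-n}$. So the two
expectations differ by:
\begin{align*}
 \E[a_1a_{1-n}]\ge a^2\rho(I_1=I_{1-n}=1)\ge a^2/2~.
\end{align*}
For $\alpha<a^2/16$ and large $n$ we obtain $\rho'\in\mathcal{O}_m$.
\end{proof}

\subsection{Almost-sure convergence}

An observer has only one past, and so would like convergence along that past.
This costs an iterated logarithm.

\begin{theorem}
\label{thm:as}
Let the noise be Gaussian and fix a schedule.
\begin{enumerate}
\item[(a)] If $n\delta_n^4\log\log n\to0$, the forecasts converge almost surely
 for every signal.
\item[(b)] If $n\delta_n^4\log\log n\to\infty$, there is a signal, not
 necessarily stationary, for which convergence fails with positive probability.
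\end{enumerate}
\end{theorem}

The key point is that a window reweights the exact posterior by a factor that
depends on the noise alone. To leading order this factor measures the noise's
energy, whose largest fluctuations obey the law of the iterated logarithm. Part
(b) exploits these fluctuations with a mixture of likelihood ratios in the
manner of Robbins \cite{Robbins}.

\begin{proof}[Proof (Sufficiency)]
Put $w_n=\phi^{\delta_n}(Z^{(n)})/\phi(Z^{(n)})$. Given $S$, the future is
independent of the past noise. So Bayes' rule gives:
\begin{align}
\label{eq:reweight}
 \eta_{n,\delta_n}[\pst X](F)
 =\frac{\E[F(\fut X)\,w_n\,|\,\F_n]}{\E[w_n\,|\,\F_n]}~.
\end{align}
Let $Q_n=\sum_{t=1-n}^0(Z_t^2-1)$. By Eq.~\eqref{eq:expand} and the strong law,
$\log w_n=\delta_n^2Q_n/6+O(n\delta_n^4)$ almost surely. The law of the iterated
logarithm then shows that $w_n\to1$ almost surely.

Next we dominate $w_n$. For $0\le\theta\le1/4$ we have
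$\log\E e^{\theta(Z_0^2-1)}\le2\theta^2$. Take $\theta=(2^{-j}\log j)^{1/2}$.
For large $j$, Doob's inequality gives:
\begin{align*}
 \Pr\Big(\max_{n\le2^{j+1}}Q_n\ge y\Big)\le j^4e^{-\theta y}~.
\end{align*}
By hypothesis, $\delta_n^2\le\theta/\log j$ for $2^j\le n<2^{j+1}$ and all
$j\ge j_0$, where $j_0\ge2$ is large enough. Thus, for $s\ge1$:
\begin{align*}
 \Pr\Big(\sup_{n\ge2^{j_0}}\delta_n^2Q_n/6\ge s\Big)
 \le\sum_{j\ge j_0}j^{4-6s}\le C\,2^{-6s}~.
\end{align*}
By Eq.~\eqref{eq:upper}, $\sup_{n\ge2^{j_0}}w_n$ is integrable.

Now use dominated convergence for conditional expectations \cite{BD}: if
$Y_n\to Y$ almost surely and $\sup_n|Y_n|$ is integrable, then
$\E[Y_n|\F_n]\to\E[Y|\pst X]$ almost surely. Applying this to both parts of the
ratio in Eq.~\eqref{eq:reweight} proves (a).
\end{proof}

\begin{proof}[Proof (Necessity)]
By Theorem~\ref{thm:prob} we may assume that $n\delta_n^4$ is bounded.

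Draw a parameter $\theta$ that equals $0$ with probability $1/2$ and otherwise
has a law $\pi$ on $(0,1/2]$, chosen below. Define $v\in(1,2]$ by
$1/v=1/2+\theta/\sqrt2$. Given $\theta$, let $S_t$ be IID $N(0,v-1)$ for
$t\le0$, and let $S_t=\mathbf{1}\{\theta>0\}$ for $t\ge1$. The infinite past
determines $\theta$. So it suffices to show that, almost surely on
$\{\theta=0\}$, the odds $O_n$ that the window assigns to $\{\theta>0\}$ are
unbounded.

Work on $\{\theta=0\}$, and put $T_n=\sum_{t=1-n}^0(1-X_t^2/2)/\sqrt2$. Its
summands are IID with mean zero and variance one. The exact log-likelihood ratio
of a value $\theta$ against $0$ is:
\begin{align*}
 \theta T_n-n\Big(\frac\theta{\sqrt2}-\frac12\log(1+\sqrt2\,\theta)\Big)
 \ge\theta T_n-\frac{n\theta^2}2~.
\end{align*}
By Eq.~\eqref{eq:expand}, rescaled to variance $v$, blurring adds to it:
\begin{align*}
 \frac{\delta_n^2}6\Big(\frac1v-\frac12\Big)
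 \Big[\Big(\frac1v+\frac12\Big)\sum_tX_t^2-n\Big]
 +O\Big(\delta_n^4\sum_t(1+X_t^4)\Big)~,
\end{align*}
uniformly in $\theta$. Since $n^{-1}\sum_tX_t^2\to2$, there is a $c>0$ such
that, almost surely for all large $n$:
\begin{align}
\label{eq:odds}
 O_n\ge c\int\exp\Big(\theta T_n-\frac{n\theta^2}2
 +\frac{n\delta_n^2\theta}{10}\Big)\,\pi(d\theta)~.
\end{align}

To choose $\pi$, set:
\begin{align*}
 \Lambda_j:=\min_{2^j\le n<2^{j+1}}\frac{\delta_n^2\sqrt{n\log j}}{10}~,
\end{align*}
which tends to infinity. Pick $2\le j_1<j_2<\cdots$ with $j_{m+1}\ge2j_m$ and
$e^{-\Lambda_j/2}\le2^{-m}$ for $j>j_m$. Put $c_j=\max(j^{-2},1/j_{m+1})$ for
$j_m<j\le j_{m+1}$. Then $c_j$ is nonincreasing, $j^{-2}\le c_j\le1/j$, and:
\begin{align*}
 \sum_jc_j=\infty~,\qquad\sum_je^{-\Lambda_j/2}c_j<\infty~.
\end{align*}
Define $K_j\ge1$ by $K_je^{-K_j^2/2}=c_j$. It is nondecreasing, and
$\log j\le K_j^2=O(\log j)$. Let $\pi$ be the mixture, over all sufficiently
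large $j$, of the uniform laws on $[\frac12K_j2^{-j/2},\,2K_j2^{-j/2}]$, with
weights proportional to $e^{-\Lambda_j/2}c_j$.

We use the Kolmogorov--Erd\H{o}s--Feller test \cite{Feller}. For IID summands
with mean zero, variance one, and a finite fourth moment, and for nondecreasing
positive $K(n)$, it states that $T_n>K(n)\sqrt n$ infinitely often almost surely
if $\sum_nn^{-1}K(n)e^{-K(n)^2/2}=\infty$. Take $K(n)=K_j$ for
$2^j\le n<2^{j+1}$. The series diverges because $\sum_jc_j$ does.

At a large time $n$ with $T_n>K_j\sqrt n$, restrict the integral in
Eq.~\eqref{eq:odds} to $K_j\le\theta\sqrt n\le K_j+1$. This range carries at
least a fraction $1/(3K_j)$ of the $j$th uniform law, and on it the exponent is
at least $K_j^2/2-1/2+\Lambda_j$. Hence:
\begin{align*}
 O_n\ge c'\,e^{-\Lambda_j/2}c_j\,K_j^{-1}e^{K_j^2/2+\Lambda_j}
 =c'e^{\Lambda_j/2}~,
\end{align*}
for a constant $c'>0$. The odds are unbounded, as required.
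\end{proof}

\subsection{Remarks on convergence}

The counterexample in Theorem~\ref{thm:prob} tuned a period to the window's
length. For stationary signals some such resonance is unavoidable, because at a
fixed small width most lengths are good. The proof uses the chain rule for
relative entropy, as in Barron's treatment of averaged Bayes predictors
\cite{Barron}.

\begin{theorem}
\label{thm:average}
Let the signal be stationary and the noise smooth. Let $F$ be a function of
$X_1,\dots,X_k$ that is bounded by $1$ and is $1$-Lipschitz in the maximum norm.
Then, for all $N$ and $\delta$:
\begin{align*}
 \frac1N\sum_{n=1}^N\E\Big|\eta_{n,\delta}[\pst X](F)-\E[F|\F_n]\Big|^2
 \le2\delta^2+k\Big(1+\frac kN\Big)J\delta^4~.
\end{align*}
Consequently, the averaged forecast $N^{-1}\sum_{n\le N}\eta_{n,\delta}[\pst X]$
converges to $\epsilon[\pst X]$ in probability as $N\to\infty$ and $\delta\to0$
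in any manner.
\end{theorem}

\begin{proof}
Let $D_n=\int p_n\log(p_n/p_n^\delta)$. Jensen's inequality and
Eq.~\eqref{eq:chi} give $0\le D_n\le Jn\delta^4/4$. By stationarity and the
chain rule, $D_{n+k}-D_n$ is the expected relative entropy between two laws. The
first is the law of $(X_1,\dots,X_k)$ given $\F_n$. The second is the blur of
the corresponding marginal of $\eta_{n,\delta}[\pst X]$. Blurring changes the
mean of $F$ by at most $\delta$. By Pinsker's inequality, the $n$th term of the
sum is thus at most $2\delta^2+4(D_{n+k}-D_n)$. Finally:
\begin{align*}
 \sum_{n=1}^N(D_{n+k}-D_n)\le\sum_{i=1}^kD_{N+i}\le\frac{k(N+k)J\delta^4}4~.
\end{align*}
The last assertion follows since $\E[F|\F_n]\to\epsilon[\pst X](F)$ in $L^2$.
\end{proof}

\section{Enomoto's theorem requires narrower windows}

So far, almost-sure convergence concerned forecasts, which are protected by the
noise that separates the signal from the data. An arbitrary function of the
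observed past has no such protection, and its threshold is different.

\begin{theorem}[Enomoto's theorem with noise]
\label{thm:enomoto}
Let the noise be Gaussian.
\begin{enumerate}
\item[(a)] For every signal, every $C>0$, and every $f\in L^p(\mu)$ with $p>2$:
\begin{align*}
 \lim_{n\to\infty}\ \sup_{0<\delta\le C/\sqrt n}|A_{n,\delta}f(x)-f(x)|=0
 \quad\text{for $\mu$-almost every }x~.
\end{align*}
\item[(b)] Suppose a schedule has $\delta_{n+1}/\delta_n\to1$ and
 $\sup_nn\delta_n^2=\infty$. Then, for the signal $S=0$, there are Borel sets $B$
 of arbitrarily small measure such that
 $\limsup_nA_{n,\delta_n}\mathbf{1}_B(x)=1$ for $\mu$-almost every $x$.
\end{enumerate}
\end{theorem}

The proof of (a) has two parts. The first removes the signal, leaving a
statement about white noise. The second proves a maximal inequality for white
noise. We then treat (b).

In this section past coordinates are labeled $1,2,\dots$, and $\gamma$ is the
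law of $\pst Z$. The operator $E_n$ integrates out, against $\gamma$, all
coordinates after the $n$th. We write $|z|_n^2=\sum_{j\le n}z_j^2$. By
continuity, suprema over real parameters may be taken over rational ones.

\subsection{Removing the signal}

For $g\ge0$ on $\R^{\mathbb{N}}$ define:
\begin{align*}
 R_{n,\delta}g(z):=\avg{E_ng(z+u)\,\varrho(z,u)}~,\qquad
 \varrho(z,u):=\frac{\phi(z+u)}{\phi(z)}=e^{-u\cdot z-|u|^2/2}~,
\end{align*}
where only the first $n$ coordinates of $z$ enter.

\begin{proposition}[Maximal inequality]
\label{prop:max}
For $C>0$ and $p>2$ there are $n_0$ and $C'$ such that, for all $g\ge0$, the
function $R^*g:=\sup\{R_{n,\delta}g:n\ge n_0,\ \delta\le C/\sqrt n\}$ satisfies
$\|R^*g\|_{L^2(\gamma)}\le C'\|g\|_{L^p(\gamma)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:enomoto}(a)]
Let $f\ge0$ and put $f_S(z)=f(\pst S+z)$. Conditioning on $S$ gives:
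\begin{align*}
 (2\delta)^{-n}\int_{V_{n,\delta}(x)}f\,d\mu
 =\E\big[\phi(x-S^{(n)})\,R_{n,\delta}f_S(x-S^{(n)})\big]~.
\end{align*}
Given $X^{(n)}=x$, Bayes' rule weights $S$ by $\phi(x-S^{(n)})/p_n(x)$. So,
simultaneously for all $\delta$:
\begin{align*}
 A_{n,\delta}f(\pst X)
 =\frac{\E[R_{n,\delta}f_S(\pst Z)\,|\,\F_n]}
 {\E[R_{n,\delta}1(\pst Z)\,|\,\F_n]}~.
\end{align*}
Jensen's inequality gives $R_{n,\delta}1\ge e^{-n\delta^2/6}$. For $n\ge n_0$
and $\delta\le C/\sqrt n$, it follows that
$A_{n,\delta}f\le e^{C^2/6}\,\E[R^*f_S(\pst Z)|\F_n]$. By Doob's inequality and
Proposition~\ref{prop:max}, the supremum of $A_{n,\delta}f$ over this range has
$L^2(\mu)$ norm at most:
\begin{align*}
 2e^{C^2/6}C'\big(\E\|f_S\|_{L^p(\gamma)}^2\big)^{1/2}
 \le2e^{C^2/6}C'\|f\|_{L^p(\mu)}~.
\end{align*}
The asserted convergence holds for test functions, which are dense in
$L^p(\mu)$. The maximal bound extends it to all of $L^p(\mu)$.
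\end{proof}

\subsection{A maximal inequality for growing cubes}

In a fixed dimension, Bourgain compared cube averages with a semigroup by means
of the Fourier transform \cite{Bourgain}, and Carbery treated the continuous
scale parameter with fractional derivatives \cite{Carbery}. We use both ideas.
The additional difficulty is that the dimension now changes with the scale. To
handle it, we show that the Fourier transforms in successive dimensions form a
martingale, and that the comparison errors satisfy a Carleson condition for it.

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Constants $C_1,C_2,\dots$ may depend on $C$ and $p$. Norms of functions are
taken with respect to $\gamma$ unless indicated.

\emph{One dimension for each scale.} Let $c_0=\lceil4C^2\rceil$ and
$N_k=c_04^k$. Write $\delta\sim2^{-k}$ when $2^{-k-1}<\delta\le2^{-k}$. If also
$\delta\le C/\sqrt n$, then $n\le N_k$. In each coordinate, $R$ preserves
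Gaussian integrals, so $R_{n,\delta}=E_nR_{N_k,\delta}$. By Doob's inequality it
suffices to bound in $L^2$ the function:
\begin{align*}
 Mg:=\sup_{k\ge k_0}\ \sup_{\delta\sim2^{-k}}R_{N_k,\delta}\,g~.
\end{align*}
We may make $k_0$ as large as we wish by increasing $n_0$.

Put $W(z)=\sup_{k\ge k_0}\exp(4^{-k}|z|_{N_k}^2)$. The averages $|z|_N^2/N$ form
a reversed martingale. So Doob's inequality gives
$\int W^m\,d\gamma\le4\int\exp(m4^{-k_0}|z|_{N_{k_0}}^2)\,d\gamma$. This is
finite for any prescribed $m$ once $4^{k_0}>2m$.

\emph{Symmetrizing the weight.} Let $q=p/2$, let $q'$ be its conjugate exponent,
and put $h=g^q\in L^2$. For $N=N_k$ and $\delta\sim2^{-k}$ define:
\begin{align*}
 \tilde R_\delta h(z):=\big\langle E_Nh(z+u)\,\varrho(z,u)^{1/2}\big\rangle~.
\end{align*}
With $s=q'(1-1/(2q))$ we have
$\avg{\varrho^s}\le\exp(s^2\delta^2|z|_N^2/6)\le W^{s^2}$. H\"older's and
Jensen's inequalities then give:
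\begin{align}
\label{eq:holder}
 R_{N,\delta}\,g\le W^{s^2}(\tilde R_\delta h)^{1/q}~.
\end{align}
Define $\tilde H_\delta h$ in the same way as $\tilde R_\delta h$, but with $u$
Gaussian of covariance $tI$, where $t=\delta^2/3$.

\emph{The Gaussian average.} Let $P_r$ be the Ornstein--Uhlenbeck operator,
which averages over $rz+\sqrt{1-r^2}\,z'$ with $z'\sim\gamma$. Choose $r$ with
$1-r^2=t$, and put $\kappa=(1-r)/(2+2r)\le t/2$. In $N$ dimensions, the ratio of
the kernel of $\tilde H_\delta$ to that of $P_r$ is:
\begin{align*}
 \exp\big(\kappa\,u\cdot z-|u|^2/4+\kappa|z|_N^2\big)
 \le\exp\big((\kappa^2+\kappa)|z|_N^2\big)\le W~.
\end{align*}
Since $P_r$ commutes with $E_N$, we obtain $\tilde H_\delta h\le Wh^*$, where
$h^*=\sup_NE_N(\sup_rP_rh)$. Stein's maximal theorem says that the maximal
operator of a symmetric Markov semigroup is bounded on $L^2$ \cite{Stein}.
Together with Doob's inequality, it gives $\|h^*\|_2\le C_1\|h\|_2$.

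\emph{The error at one scale.} Put:
\begin{align*}
 G_k:=\sup_{\delta\sim2^{-k}}|\tilde R_\delta h-\tilde H_\delta h|~,\qquad
 \psi_k:=\sqrt\phi\;E_{N_k}h\in L^2(\R^{N_k},dz)~.
\end{align*}
Let $\hat\psi_k$ be the unitary Fourier transform of $\psi_k$. Then
$\sqrt\phi\,(\tilde R_\delta h-\tilde H_\delta h)$ has Fourier transform
$d(\delta\xi)\hat\psi_k(\xi)$, where:
\begin{align*}
 d(\xi):=\prod_j\frac{\sin\xi_j}{\xi_j}-e^{-|\xi|^2/6}~.
\end{align*}
With an absolute constant, in every dimension:
\begin{align}
\label{eq:multiplier}
 |d(\xi)|\le C_2\min\big(\|\xi\|_\infty,\,|\xi|^{-1}\big)~,\qquad
 |\xi\cdot\nabla d(\xi)|\le C_2~.
\end{align}
The bound by $|\xi|^{-1}$ follows from $(\sin y/y)^2\le(1+y^2/3)^{-1}$. The bound
by $\|\xi\|_\infty$ is trivial when $\|\xi\|_\infty\ge1$. Otherwise, expanding
$\log(\sin y/y)$ gives $|d(\xi)|\le e^{-|\xi|^2/6}\sum_j\xi_j^4$, which
suffices. For the derivative, put $b=\sum_j\min(\xi_j^2,1)$. Since
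$|\cos y-\sin y/y|\le2\min(y^2,1)$ and $|\sin y/y|\le e^{-\min(y^2,1)/6}$, the
product contributes at most $2be^{-(b-1)/6}$. The Gaussian term contributes a
bounded amount as well.

For $\xi\in\R^{N_k}$ define:
\begin{align*}
 \omega_k(\xi):=\min\big(2^{-k}\|\xi\|_\infty,\ 2^k/|\xi|\big)^{1/2}~.
\end{align*}
Consider $a_\xi(y)=d(y2^{-k}\xi)$ on $1/2\le y\le1$. By
Eq.~\eqref{eq:multiplier}, $\|a_\xi\|_{L^2}\le C_3\omega_k^2$ and
$\|a_\xi\|_{H^1}\le C_3$. Interpolation gives
$\|a_\xi\|_{H^{3/4}}^2\le C_4\,\omega_k$. The Hilbert space $H^{3/4}[1/2,1]$
embeds in the continuous functions. So Plancherel's theorem for
$H^{3/4}$-valued functions yields:
\begin{align}
\label{eq:onescale}
 \|G_k\|_2^2\le C_5\int\omega_k(\xi)\,|\hat\psi_k(\xi)|^2\,d\xi~.
\end{align}

\emph{Summing over scales.} The Fourier transform of $\sqrt\phi$ is
$\sqrt\chi$, where $\chi$ is the $N(0,1/4)$ density. By definition,
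$\psi_k(z)=\int\psi_{k+1}(z,y)\sqrt{\phi(y)}\,dy$, and so:
\begin{align*}
 \hat\psi_k(\xi)=\int\hat\psi_{k+1}(\xi,\xi')\sqrt{\chi(\xi')}\,d\xi'~.
\end{align*}
Now let $\xi_1,\xi_2,\dots$ be IID with density $\chi$, and let
$\mathcal{G}_k=\sigma(\xi_1,\dots,\xi_{N_k})$. The last identity says that
$m_k=\hat\psi_k/\sqrt\chi$ is a $(\mathcal{G}_k)$-martingale. Moreover,
$\E|m_k|^2\le\|h\|_2^2$, and the integral in Eq.~\eqref{eq:onescale} equals
$\E[\omega_k|m_k|^2]$.

Fix $i$, and put $\ell=|\xi|_{N_i}$. For $k\ge i$:
\begin{align*}
 \omega_k\le\min\big(2^{-k}\ell,\ 2^k/\ell\big)^{1/2}
 +\Big(2^{-k}\max_{N_i<j\le N_k}|\xi_j|\Big)^{1/2}~,
\end{align*}
with an empty maximum read as zero. The first terms have a bounded sum, whatever
$\ell$ is. The second terms are independent of $\mathcal{G}_i$, and their means
are $O(2^{-k/2}(\log N_k)^{1/4})$. This proves the Carleson condition:
\begin{align*}
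 \E\Big[\sum_{k\ge i}\omega_k\,\Big|\,\mathcal{G}_i\Big]\le C_6~.
\end{align*}
Let $m_k^*=\max_{k_0\le i\le k}|m_i|^2$, with $m^*_{k_0-1}=0$. Summation by
parts and Doob's inequality give:
\begin{align*}
 \sum_k\E\big[\omega_k|m_k|^2\big]
 \le\E\sum_i(m_i^*-m_{i-1}^*)\sum_{k\ge i}\omega_k
 \le C_6\,\E\sup_k|m_k|^2\le4C_6\|h\|_2^2~.
\end{align*}
Thus $G:=(\sum_kG_k^2)^{1/2}$ satisfies $\|G\|_2\le C_7\|h\|_2$.

Finally, $\tilde R_\delta h\le G+Wh^*$, so Eq.~\eqref{eq:holder} gives
$Mg\le W^{s^2+1}(G+h^*)^{1/q}$. The last factor has $L^p$ norm at most
$C_8\|h\|_2^{1/q}=C_8\|g\|_p$. Since $p>2$ and $W$ has as many moments as we
need, H\"older's inequality completes the proof.
\end{proof}

\subsection{Failure for wider windows}

Conditioning white noise on a window in $N$ coordinates lowers its energy by
about $N\delta^2/3$, with fluctuations of order $\sqrt N\delta$. Once
$N\delta^2$ is large the shift exceeds the fluctuations, and varying $\delta$
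can move the window's mass into a thin set of shells. The mechanism resembles
the failure of tangential limits in Fatou's theorem \cite{Littlewood}.

\begin{proof}[Proof of Theorem~\ref{thm:enomoto}(b)]
Here $\mu=\gamma$. Fix $\zeta\in(0,1/4)$ and a large constant $\tau$, and put
$L=\tau^2/3$. Let $n\to\infty$ through values with $n\delta_n^2\ge\tau^2$, and
put $N=\lceil\tau^2/\delta_n^2\rceil$. Then $N\le n$ and $N\to\infty$. Define:
\begin{align*}
 B':=\{y:\operatorname{dist}(|y|_N^2,L\mathbb{Z})\le\zeta L\}~.
\end{align*}
The characteristic function of $|y|_N^2$ tends to zero away from the origin. So
$|y|_N^2$ becomes uniform modulo $L$, and $\gamma(B')\to2\zeta$.

With probability tending to one, $|x|_N^2=N+o(N)$ and $\sum_{j\le N}x_j^4\le4N$.
Fix such an $x$, and let $m\ge n$ be such that $\delta=\delta_m$ satisfies
$N\delta^2\le\tau^2$. Under $\gamma$ conditioned on $V_{m,\delta}(x)$, the
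differences $u_j=y_j-x_j$, $j\le N$, are independent. Their densities on
$[-\delta,\delta]$ are proportional to $e^{-ux_j-u^2/2}$. Splitting cases as for
Eq.~\eqref{eq:expand}, we find:
\begin{align*}
 \E[2x_ju_j+u_j^2]=\frac{\delta^2}3(1-2x_j^2)+O\big(\delta^4(1+x_j^4)\big)~.
\end{align*}
Thus $|y|_N^2$ has conditional mean $|x|_N^2-N\delta^2/3+o(1)$, uniformly in $m$.
Its conditional variance is at most
$\sum_j(8x_j^2\delta^2+2\delta^4)\le9\tau^2$ for large $n$.

As $m$ increases from $n$, the numbers $N\delta_m^2/3$ start at or above $L$ and
tend to zero, with consecutive ratios $1+o(1)$. So they come within $o(1)$ of
every point of $[0,L]$. We can therefore choose $m$, depending on $x$, that puts
the conditional mean within $\zeta L/2$ of $L\mathbb{Z}$. Chebyshev's inequality
then gives:
\begin{align*}
 A_{m,\delta_m}\mathbf{1}_{B'}(x)\ge1-\frac{36\tau^2}{\zeta^2L^2}\ge1-\zeta~,
\end{align*}
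provided $\tau$ was chosen large enough.

Apply this with $\zeta=\zeta_02^{-i}$ and $n\ge i$, for $i=1,2,\dots$. We obtain
sets $B_i$ with $\gamma(B_i)\le3\zeta_02^{-i}$. Outside a set of $x$ of measure
$2^{-i}$, some window of the schedule with length at least $i$ gives $B_i$
relative measure at least $1-\zeta_02^{-i}$. By the Borel--Cantelli lemma,
$B=\bigcup_iB_i$ has the required property, and $\gamma(B)\le3\zeta_0$.
\end{proof}

\section{Examples}

\subsection{Power-law widths}

For Gaussian noise and $\delta_n=n^{-a}$, the theorems decide every case. In the
table, ``yes'' means that convergence holds for every signal, and ``no'' that it
fails for some signal.
\begin{center}
\begin{tabular}{lccc}
\hline
 & \ Forecasts, in probability\ & \ Forecasts, almost surely\
 & \ All bounded $f$, almost surely\\
\hline
$0<a<1/4$ & no & no & no\\
$a=1/4$ & yes & no & no\\
$1/4<a<1/2$ & yes & yes & no\\
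$a\ge1/2$ & yes & yes & yes\\
\hline
\end{tabular}
\end{center}

\subsection{Measured chaos and hidden Markov processes}

Let $S_t$ be an observable along the orbit of a dynamical system, or a function
of a hidden Markov chain. Suppose it is measured with Gaussian error of standard
deviation $\sigma$. Then $J=2/\sigma^4$, and the constant in
Lemma~\ref{lem:chi} is $\exp(n(\delta/\sigma)^4/2)$. A tolerance of order
$\sigma n^{-1/4}$ thus recovers the predictive states in probability. No
hyperbolicity, mixing, or stability of the filter is needed.

\subsection{Compact observation spaces}

The density proportional to $(1-z^2)^4$ on $[-1,1]$ is smooth. With this noise
and $\delta_n=n^{-1/5}$, Theorem~\ref{thm:prob} yields a stationary ergodic
process on $[-3,3]$ whose window forecasts do not converge to its predictive
states, even in probability. This contradicts Theorem~2 of Ref.~\cite{LC} within
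its own setting. Now keep these widths along a sparse subsequence on which the
error stays large, and use $\delta_n=1/n$ elsewhere. The forecasts then have no
limit at all, so Corollary~1 of that reference also needs a restriction on the
widths.

\section{Concluding Remarks}

For a signal observed in independent noise, window conditioning does recover the
predictive states, provided the width shrinks fast enough. The required rate is
a property of the noise: $n^{-1/4}$ for convergence in probability under any
smooth noise, however long the signal's memory. Under Gaussian noise,
almost-sure convergence costs an iterated logarithm, and differentiating
arbitrary bounded functions requires $n^{-1/2}$. For stationary signals,
averaging over lengths gives convergence in probability with no rate condition.

Some questions remain open. Theorem~\ref{thm:as} does not cover schedules for
which $n\delta_n^4\log\log n$ tends neither to zero nor to infinity. When
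$n\delta_n^4$ is bounded its counterexample is nonstationary, so stationarity
might change the iterated logarithm, though by Theorem~\ref{thm:prob} it cannot
change the exponent $1/4$. We have not extended Theorem~\ref{thm:enomoto} to
$p\le2$, or either almost-sure theorem to other noises. Finally, all of our
results concern exact window probabilities. Estimating these from a finite
record adds a sampling error that depends on how the signal mixes.

\begin{thebibliography}{99}

\bibitem{Lorenz} E. N. Lorenz, Atmospheric predictability as revealed by
naturally occurring analogues, J. Atmos. Sci. \textbf{26}, 636 (1969).

\bibitem{Crutchfield} J. P. Crutchfield, Between order and chaos, Nature Physics
\textbf{8}, 17 (2012).

\bibitem{Jessen} B. Jessen, The theory of integration in a space of an infinite
number of dimensions, Acta Math. \textbf{63}, 249 (1934).

\bibitem{Enomoto} S. Enomoto, D\'erivation par rapport \`a un syst\`eme de
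voisinages dans l'espace de tore, Proc. Japan Acad. \textbf{30}, 721 (1954).

\bibitem{LC} S. P. Loomis and J. P. Crutchfield, Topology, convergence, and
reconstruction of predictive states, arXiv:2109.09203 (2021). Statement numbers
refer to the September 2021 version.

\bibitem{MYA} G. Morvai, S. Yakowitz, and P. Algoet, Weakly convergent
nonparametric forecasting of stationary time series, IEEE Trans. Inf. Theory
\textbf{43}, 483 (1997).

\bibitem{Preiss} D. Preiss, Gaussian measures and the density theorem, Comment.
Math. Univ. Carolin. \textbf{22}, 181 (1981).

\bibitem{Tiser} J. Ti\v{s}er, Differentiation theorem for Gaussian measures on
Hilbert space, Trans. Amer. Math. Soc. \textbf{308}, 655 (1988).

\bibitem{Infinite} \emph{The Lebesgue differentiation theorem in infinite
dimensions}, arXiv:2612.15441 (2026).

\bibitem{Renorming} \emph{The Lebesgue differentiation theorem under renorming
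in infinite dimensions}, arXiv:2612.20851 (2026).

\bibitem{Wilkinson} R. D. Wilkinson, Approximate Bayesian computation (ABC)
gives exact results under the assumption of model error, Stat. Appl. Genet. Mol.
Biol. \textbf{12}, 129 (2013).

\bibitem{DSJP} T. A. Dean, S. S. Singh, A. Jasra, and G. W. Peters, Parameter
estimation for hidden Markov models with intractable likelihoods, Scand. J.
Stat. \textbf{41}, 970 (2014).

\bibitem{DeanSingh} T. A. Dean and S. S. Singh, Asymptotic behaviour of
approximate Bayesian estimators, arXiv:1105.3655 (2011).

\bibitem{Partha} K. R. Parthasarathy, On the category of ergodic measures,
Illinois J. Math. \textbf{5}, 648 (1961).

\bibitem{Robbins} H. Robbins, Statistical methods related to the law of the
iterated logarithm, Ann. Math. Statist. \textbf{41}, 1397 (1970).

\bibitem{BD} D. Blackwell and L. Dubins, Merging of opinions with increasing
information, Ann. Math. Statist. \textbf{33}, 882 (1962).

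\bibitem{Feller} W. Feller, The law of the iterated logarithm for identically
distributed random variables, Ann. of Math. \textbf{47}, 631 (1946).

\bibitem{Barron} A. R. Barron, Are Bayes rules consistent in information?, in
\emph{Open Problems in Communication and Computation} (Springer, 1987).

\bibitem{Bourgain} J. Bourgain, On high dimensional maximal functions associated
to convex bodies, Amer. J. Math. \textbf{108}, 1467 (1986).

\bibitem{Carbery} A. Carbery, An almost-orthogonality principle with
applications to maximal functions associated to convex bodies, Bull. Amer. Math.
Soc. \textbf{14}, 269 (1986).

\bibitem{Stein} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory} (Princeton University Press, 1970).

\bibitem{Littlewood} J. E. Littlewood, On a theorem of Fatou, J. London Math.
Soc. \textbf{2}, 172 (1927).

\end{thebibliography}

\end{document}
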